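\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\title[The rightmost eigenvalue of truncated unitary matrices]{A short proof of the limit laws for the rightmost eigenvalue of truncated unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $R_n$ be the largest real part of an eigenvalue of the upper-left $n\times n$ block of a Haar unitary matrix of size $n+q$. Ma and Meng proved that, as $n\to\infty$, the suitably normalized $R_n$ has a Gumbel limit if $q\to\infty$ and a Weibull-type limit if $q$ is fixed. We give a short elementary proof that treats all $q\ge1$ at once. It needs no off-diagonal kernel estimates and no Gaussian approximation. It also shows that, at each fixed point $x$, the normalized distribution function equals $\exp\{-(1-x/q)_+^{q+1/2}\}+O(1/\log n)$, uniformly in $q$.
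\end{abstract}
\maketitle

\textbf{Keywords}: Truncated unitary matrices; rightmost eigenvalue; gap probability; Gumbel distribution; Weibull-type distribution.

\textbf{Mathematics Subject Classification (2020):} 60B20, 60G70.

\section{Introduction}

Truncations of Haar unitary matrices are among the few non-Hermitian ensembles with an explicit eigenvalue law. Let $n,q\ge1$ be integers, put $m=n+q$, and let $Z_1,\dots,Z_n$ be the eigenvalues of the upper-left $n\times n$ block of an $m\times m$ Haar unitary matrix. \.Zyczkowski and Sommers \cite{ZS} showed that they have a joint density on the $n$-th power of the unit disk $\mathbb D$, proportional to $\prod_{i<j}|z_i-z_j|^2\prod_i(1-|z_i|^2)^{q-1}$. By Vandermonde's formula, this density is
\begin{equation}\label{den}
\frac1{n!}\bigl|\det(\phi_{j-1}(z_i))_{i,j=1}^n\bigr|^2,
\qquad
\phi_j(z)=\frac{(1-|z|^2)^{(q-1)/2}z^j}{\sqrt{\pi\,\mathrm B(j+1,q)}},
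\end{equation}
where $\mathrm B$ is the beta function and the $\phi_j$ are orthonormal in $L^2(\mathbb D)$. This is the only result on random matrices that we use.

The limit laws of the spectral radius $\max_i|Z_i|$ were obtained, in successive ranges of $q$, by Jiang and Qi \cite{JQ}, Gui and Qi \cite{GQ}, and Miao and Qi \cite{MQ}. The largest real part is harder to handle, because it is not a function of the moduli. For complex Ginibre matrices its Gumbel limit is due to Bender \cite{Bender}. Cipolloni, Erd\H{o}s, Schr\"oder and Xu \cite{CESX} gave a short proof by computing the trace of the kernel on a half-plane and bounding its Hilbert--Schmidt norm, a method used earlier by Rider and Sinclair \cite{RS}. Ma and Meng applied this method to radial Coulomb gases \cite{MMgas} and then to the present ensemble \cite{MM}. The proof in \cite{MM} separates three ranges of $q$. In each range it estimates the diagonal and off-diagonal entries of an $n\times n$ matrix, and in one of them it relies on a Cram\'er-type moderate deviation theorem.

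In this paper we reprove the main theorem of \cite{MM} by one argument for all $q$. We keep the normalization introduced there. Let $\lambda_n\in(0,1)$ solve
\begin{equation}\label{U}\tag{U}
\frac{mq}{n}(\lambda-1-\log\lambda)-\frac12\log\lambda+\frac52\log(1-\lambda)
=\log\frac{n^{3/2}q^{q+1/2}}{2m(q+1)\sqrt\pi\,\Gamma(q+3/2)e^q}.
\end{equation}
There is exactly one solution, as the left side decreases strictly from $+\infty$ to $-\infty$. With $R_n=\max_i\Re Z_i$, set
\[
\widehat A_n=\sqrt{1-\frac{q\lambda_n}{m}},\qquad
\widehat B_n=\frac{\widehat A_n\lambda_n}{2m(1-\lambda_n)},\qquad
X_n=\frac{R_n-\widehat A_n}{\widehat B_n}.
\]

\begin{thm}\label{main}
Fix $x\in\mathbb R$. As $n\to\infty$, uniformly in the integer $q\ge1$,
\begin{equation}\label{uniform}
\mathbb P(X_n\le x)=\exp\Bigl\{-\Bigl(1-\frac xq\Bigr)_+^{q+1/2}\Bigr\}+O\Bigl(\frac1{\log n}\Bigr).
\end{equation}
In particular:
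\begin{itemize}
\item If $q=q(n)\to\infty$, then $\mathbb P(X_n\le x)\to e^{-e^{-x}}$.
\item If $q$ is fixed, then $\mathbb P(X_n\le x)$ tends to $e^{-(1-x/q)^{q+1/2}}$ for $x\le q$, and to $1$ for $x>q$.
\end{itemize}
\end{thm}

\begin{rmk}
The two limits are \cite[Theorem 1]{MM}. Formula \eqref{uniform} also gives the error $O(1/\log n+1/q)$ in the Gumbel limit, in agreement with \cite[Remark 1.2]{MM}. For fixed $q$, that remark states a polynomial rate, which we do not pursue.
\end{rmk}

\begin{rmk}
Two observations shorten the proof. First, the part of $\mathbb D$ to the right of a vertical line $\Re z=r>0$ lies in an annulus, on which the kernel is diagonal. Chebyshev's inequality then bounds the operator norm, and this replaces all Hilbert--Schmidt estimates. Second, we sum the diagonal of the kernel exactly before integrating. The trace is then squeezed between two multiples of one beta integral, whatever the size of $q$.

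Several ingredients are known. The reduction to an $n\times n$ determinant and the incomplete beta form of the kernel also appear in \cite{MM}. Diagonality on annuli underlies Kostlan's observation \cite{Kostlan}. Adhikari and Reddy \cite{AR} compare the matrix of a region with that of a disk in their study of Ginibre hole probabilities. The last step of Lemma \ref{gap} is the classical Poisson approximation for the Bernoulli representation of determinantal counts \cite{HKPV}.
\end{rmk}

Throughout, implied constants and the meaning of ``$n$ large'' may depend on $x$, but never on $q$. For positive quantities, $a\approx b$ means $a=b\,(1+O(1/\log n))$.

Section 2 contains two non-asymptotic estimates for the gap probability and one lemma on \eqref{U}. Section 3 combines them to prove Theorem \ref{main}.

\section{Reduction to the trace and preliminary estimates}

\subsection{Reduction to the trace}

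In this subsection and the next, $n,q\ge1$ are arbitrary and $0<w<q/(m-1)$. Put
\begin{equation}\label{par}
\begin{gathered}
\sigma=\frac{w}{1-w},\qquad
\kappa=q-(n-1)\sigma=\frac{q-(m-1)w}{1-w}>0,\\
\varepsilon=\frac{(m-1)\sigma}{\kappa^2}=\frac{(m-1)w(1-w)}{(q-(m-1)w)^2},
\end{gathered}
\end{equation}
and
\[
S=\{z\in\mathbb D:\Re z>\sqrt{1-w}\},\qquad
T=\int_S\sum_{j=0}^{n-1}|\phi_j(z)|^2\,d^2z .
\]
We write $\mathrm{Bin}(N,v)$ for a binomial random variable. Considering the $a$-th smallest of $a+b-1$ independent uniform variables gives, for integers $a,b\ge1$,
\begin{equation}\label{betabin}
\frac1{\mathrm B(a,b)}\int_0^v t^{a-1}(1-t)^{b-1}\,dt=\mathbb P\bigl(\mathrm{Bin}(a+b-1,v)\ge a\bigr).
\end{equation}

\begin{lem}\label{gap}
If $\varepsilon<1$, then
$e^{-T/(1-\varepsilon)}\le\mathbb P(R_n\le\sqrt{1-w})\le e^{-T}$.
\end{lem}

\begin{proof}
For a Borel set $D\subset\mathbb D$, let $M_D=\bigl(\int_D\overline{\phi_i}\,\phi_j\,d^2z\bigr)_{0\le i,j<n}$. This Gram matrix is positive semidefinite and additive in $D$, and $M_{\mathbb D}=I$. Integrating \eqref{den} over $(\mathbb D\setminus S)^n$ with Andr\'eief's identity, we get
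\[
\mathbb P(R_n\le\sqrt{1-w})=\det M_{\mathbb D\setminus S}=\prod_{j}(1-\mu_j),
\]
where the $\mu_j\ge0$ are the eigenvalues of $M_S$. Their sum is $T$.

The set $S$ lies in the annulus $S'=\{1-w<|z|^2<1\}$, so $M_S\le M_{S'}$ as Hermitian matrices. By rotational symmetry $M_{S'}$ is diagonal. By \eqref{betabin} and Chebyshev's inequality, its $j$-th diagonal entry is
\[
\mathbb P\bigl(\mathrm{Bin}(q+j,w)\ge q\bigr)\le\mathbb P\bigl(\mathrm{Bin}(m-1,w)\ge q\bigr)\le\varepsilon .
\]
Hence $\mu_j\le\varepsilon$, and so $e^{-\mu_j/(1-\varepsilon)}\le1-\mu_j\le e^{-\mu_j}$. Multiply over $j$.
\end{proof}

\subsection{The estimate of the trace}

\begin{lem}\label{trace}
We have $(1-5\varepsilon)\Theta\le T\le\Theta$, where
\[
\Theta=\frac{qn}{\pi}\binom mq w^{q+1/2}(1-w)^{n-3/2}\,\frac{\mathrm B(\kappa,3/2)}{\kappa+1}.
\]
\end{lem}

\begin{proof}
Let $v=1-|z|^2$ and $f(t)=n\binom mq t^q(1-t)^{n-1}$. Then
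\[
\sum_{j=0}^{n-1}|\phi_j(z)|^2
=\frac{q}{\pi v^2}\sum_{j=0}^{n-1}\binom{q+j}{q}v^{q+1}(1-v)^j
=\frac q{\pi v^2}\int_0^vf(t)\,dt .
\]
Indeed, the middle sum is the probability that the $(q+1)$-st success in Bernoulli$(v)$ trials occurs by trial $m$, and \eqref{betabin} applies. For $0<v<w$, the circle $|z|^2=1-v$ meets $S$ in an arc of half-angle $\arctan\sqrt{(w-v)/(1-w)}$. Using polar coordinates and substituting $v=we^{-a}$, $t=we^{-a-b}$, we find
\begin{equation}\label{double}
T=\frac q\pi\int_0^\infty\!\!\int_0^\infty
\arctan\sqrt{\sigma(1-e^{-a})}\;f(we^{-a-b})\,e^{-b}\,da\,db .
\end{equation}

We bound the first two factors of the integrand. Since $1-s^2/3\le s^{-1}\arctan s\le1$ for $s>0$,
\[
1-\frac{\sigma a}3\le\frac{\arctan\sqrt{\sigma(1-e^{-a})}}{\sqrt{\sigma(1-e^{-a})}}\le1 .
\]
For $\ell>0$, the definition of $\kappa$ gives
\[
\log\frac{f(we^{-\ell})}{f(w)e^{-\kappa\ell}}
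=(n-1)\bigl[\log\bigl(1+\sigma(1-e^{-\ell})\bigr)-\sigma\ell\bigr].
\]
Both $\log(1+s)$ and $1-e^{-s}$ lie between $s-s^2/2$ and $s$ for $s\ge0$. The right side therefore lies between $-(n-1)(\sigma+\sigma^2)\ell^2/2$ and $0$. Moreover, $(n-1)\sigma\le q$ and $\kappa\le q\le m-1$ imply
\[
(n-1)(\sigma+\sigma^2)\le(m-1)\sigma=\varepsilon\kappa^2,
\qquad \sigma\le\varepsilon\kappa .
\]
It follows that the integrand in \eqref{double} is at most
\[
W(a,b)=f(w)\sqrt{\sigma(1-e^{-a})}\;e^{-\kappa a-(\kappa+1)b}
\]
and at least
\[
W(a,b)\Bigl(1-\frac\varepsilon3\,\kappa a-\frac\varepsilon2\,\kappa^2(a+b)^2\Bigr).
\]
As $\frac q\pi\iint W=\Theta$, the upper bound is proved.

For the lower bound, normalize $W$ to a probability density, under which $a$ and $b$ are independent. The density of $\kappa a$ is proportional to $e^{-s}\sqrt{1-e^{-s/\kappa}}$, which is $e^{-s}\sqrt s$ times a decreasing function. Thus $\kappa a$ is stochastically dominated by a Gamma$(3/2)$ variable. Also, $\kappa b$ is exponential with mean less than $1$, so $\kappa(a+b)$ is dominated by a Gamma$(5/2)$ variable. Hence $\mathbb E[\kappa a]\le3/2$ and $\mathbb E[\kappa^2(a+b)^2]\le35/4$. Since $\frac12+\frac{35}8<5$, the lower bound follows.
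\end{proof}

\subsection{The normalizing equation}

Define $c(s)=s^{5/2}\,\mathrm B(s,3/2)/(s+1)$. The expansion $\Gamma'(s)/\Gamma(s)=\log s-1/(2s)+O(s^{-2})$ shows that $(\log c)'(s)=O(s^{-2})$ on $[1/2,\infty)$. Therefore
\begin{equation}\label{c}
\log c(s)-\log c(s')=O\bigl(|1/s-1/s'|\bigr),\qquad s,s'\ge1/2,
\end{equation}
and in particular $\log c(q)=O(1)$. From now on $\lambda=\lambda_n$, and
\[
\delta=1-\lambda,\qquad y=\frac{q\delta}n,\qquad
w_0=\frac{q\lambda}m,\qquad A=1-w_0=\frac nm(1+y),\qquad
\zeta=\frac{n\lambda}{mq\delta^2}.
\]

\begin{lem}\label{norm}
As $n\to\infty$, both $y$ and $\zeta$ are $O(1/\log n)$, and
\begin{equation}\label{mass}
\binom mq w_0^qA^n\approx\frac{\pi m^{3/2}q\,\delta^{5/2}}{n^2\lambda^{1/2}c(q)} .
\end{equation}
\end{lem}

\begin{proof}
Let $h=\lambda-1-\log\lambda=\sum_{i\ge2}\delta^i/i$, $H=mqh/n$ and $\gamma=mq\delta^2/n$. The series and the inequality $mq/n\ge1$ give
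\begin{equation}\label{elem}
2\lambda H\le\gamma\le2H,\qquad
0\le h-\frac{\delta^2}2\le\delta h,\qquad
\log\frac1\lambda=h+\delta\le H+1 .
\end{equation}
In terms of $c(q)$, equation \eqref{U} reads
\begin{equation}\label{U2}
H+\frac12\log\frac1\lambda+\frac52\log\delta
=\log\frac{n^{3/2}c(q)\,q^qe^{-q}}{\pi mq\,q!}.
\end{equation}
By Stirling's formula, the right side is $\log(n^{3/2}m^{-1}q^{-3/2})+O(1)$. Adding $\frac54\log(mq/n)$ to both sides yields
\begin{equation}\label{U3}
H+\frac12\log\frac1\lambda+\frac54\log\gamma=\frac14\log\frac{mn}q+O(1),
\qquad\text{where } n\le\frac{mn}q\le2n^2 .
\end{equation}
By \eqref{elem}, the left side is at most $4H+\frac12$, so $H\ge\frac1{16}\log n-O(1)$. Next, $\gamma\ge H$ if $\lambda\ge1/2$, and $\gamma\ge1/4$ otherwise. Thus $\gamma\ge 1/4$ for large $n$, and \eqref{U3} gives $H=O(\log n)$. Consequently,
\[
\zeta=\frac\lambda\gamma\le\frac1{2H}=O\Bigl(\frac1{\log n}\Bigr),
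\qquad
ny^2=\frac{q\gamma}m\le2H=O(\log n).
\]
In particular, $y$ and $yH$ are $O(1/\log n)$.

The middle estimate in \eqref{elem} gives $H=qh+q^2h/n=qh+ny^2/2+O(yH)$. Since $q\log\lambda=-ny-qh$ and $ny^3\le2yH$, we obtain
\[
q\log\lambda+n\log(1+y)=-qh-\frac{ny^2}2+O(ny^3)=-H+O(yH).
\]
Stirling's formula for $m!$ and $n!$ now shows that
\[
\binom mq w_0^qA^n=\frac{m!}{m^m}\,\frac{n^n}{n!}\,\frac{q^q}{q!}\,\lambda^q(1+y)^n
\approx\sqrt{\frac mn}\;\frac{q^qe^{-q}}{q!}\,e^{-H}.
\]
Substituting the value of $e^{-H}$ from \eqref{U2} gives \eqref{mass}.
\end{proof}

\section{Proof of Theorem \ref{main}}

Fix $x$ and let $n$ be large. Put $\eta=2\widehat B_n/\widehat A_n=\lambda/(m\delta)$ and $k=q\delta/A$. Directly from the definitions,
\begin{equation}\label{id}
w_0=q\delta\eta=A\eta k,\qquad
\eta=y\zeta,\qquad
q=k(1+n\eta),\qquad
\frac1k=\frac1q+\delta\zeta .
\end{equation}
In particular $\eta=O(\zeta)$, and $\widehat A_n+\widehat B_nx=\sqrt A\,(1+\eta x/2)$ is positive. Squaring this threshold shows that $\{X_n\le x\}=\{R_n\le\sqrt{1-w}\}$, where
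\begin{equation}\label{w}
1-w=A(1+\eta\xi),\qquad w=w_0\Bigl(1-\frac\xi k\Bigr),\qquad \xi=x+\frac{\eta x^2}4 .
\end{equation}

If $q\le x$, then $\xi\ge q\ge k$ and $w\le0$. So $\mathbb P(X_n\le x)=1$, and \eqref{uniform} holds exactly.

Assume now that $q>x$. Because $q$ is a positive integer, $x/q$ lies in a compact subset of $(-\infty,1)$ that depends only on $x$. By \eqref{id},
\begin{equation}\label{xi}
\xi=x+O(\zeta),\qquad \frac\xi k=\frac xq+O(\zeta),
\end{equation}
so $w>0$ and $w=O(w_0)$. Since $mA\eta=q\delta(1+y)\zeta$, we also have
\[
q-(m-1)w=q\delta+mA\eta\xi+w=q\delta\,(1+O(\zeta))>0 .
\]
Thus $0<w<q/(m-1)$, and the parameters \eqref{par} satisfy
\[
\kappa\approx k,\qquad
\varepsilon=O\Bigl(\frac{mw_0A}{q^2\delta^2}\Bigr)=O(\zeta)=O\Bigl(\frac1{\log n}\Bigr).
\]
Lemmas \ref{gap} and \ref{trace} give
\begin{equation}\label{sandwich}
e^{-\Theta/(1-\varepsilon)}\le\mathbb P(X_n\le x)\le e^{-(1-5\varepsilon)\Theta}.
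\end{equation}

It remains to evaluate $\Theta$. We have $1/\kappa=1/q+O(1/\log n)$, so $c(\kappa)\approx c(q)$ by \eqref{c}. Writing $\mathrm B(\kappa,3/2)/(\kappa+1)=c(\kappa)\kappa^{-5/2}$ and inserting \eqref{w}, we get
\[
\Theta\approx
\Bigl[\frac{qn}\pi\binom mq w_0^{q+1/2}A^{n-3/2}\frac{c(q)}{k^{5/2}}\Bigr]
\Bigl(1-\frac\xi k\Bigr)^{q+1/2}(1+\eta\xi)^n .
\]
By \eqref{mass}, the bracket is $\approx mA/n=1+y\approx1$. Since $q-k=n\eta k$, the linear terms cancel in
\[
(q-k)\log\Bigl(1-\frac\xi k\Bigr)+n\log(1+\eta\xi)
=O\Bigl(\frac{n\eta}k+n\eta^2\Bigr)=O(A\zeta+w_0\zeta)=O(\zeta).
\]
Therefore
\[
\Theta\approx\Bigl(1-\frac\xi k\Bigr)^{k+1/2}\approx\Bigl(1-\frac xq\Bigr)^{q+1/2}.
\]
The last step uses \eqref{xi} and $k\log(1-\xi/k)=\xi\,g(\xi/k)$, where $g(s)=s^{-1}\log(1-s)$ extends smoothly to $(-\infty,1)$.

Since $(1-x/q)^{q+1/2}\le e^{3|x|/2}$, the bounds \eqref{sandwich} now give \eqref{uniform}. The limit for fixed $q$ is immediate, and the Gumbel limit follows from $(1-x/q)_+^{q+1/2}\to e^{-x}$ as $q\to\infty$. \qed

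\end{document}
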